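# Approximating Connected Maximum Cuts via Star Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Connected Max Cut (CMC) problem we look for a vertex set that induces a connected subgraph and has as many outgoing edges as possible. In the Max Leaf Degree (MLD) problem we look for a subtree whose leaves have the largest total degree in the input graph. [Schieber and Vahidi 2023] approximated both problems within $\mathcal O(\log\log n)$ on unweighted simple graphs with $n$ vertices, by local search.

We give a short, self-contained proof of this bound. It repeats one greedy step, which packs large stars and joins them into a tree. The algorithm is deterministic, runs in near-linear time, and has ratio $\mathcal O(\log\log\Delta)$, where $\Delta\ge3$ is the maximum degree. By a separate short argument we also recover the $\mathcal O(\log\log n)$ guarantee for the local search algorithm itself.

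**Keywords and phrases** approximation algorithms, connected max cut, maximum leaf trees, greedy algorithms, local search

## 1 Introduction

Let $G(V,E)$ be an unweighted simple graph with $n$ vertices and $m$ edges. The Connected Max Cut (CMC) problem asks for a set $S\subseteq V$, with $G[S]$ connected, that maximizes the number of edges leaving $S$. The Max Leaf Degree (MLD) problem asks for a subtree $T$ that maximizes $\mathsf{LD}(T)$, the sum of the degrees in $G$ of its leaves.

Schieber and Vahidi [6, Theorem 18] proved that both problems have an $\mathcal O(\log\log n)$-approximation algorithm. Their theorem also bounds the size of the graph: the computed tree $T^*$ satisfies $m=\mathcal O(\mathsf{LD}(T^*)\log\log n)$. This bound uses their standing assumptions that $G$ is connected and has no path of three vertices of degree 2.

We prove both statements with a greedy algorithm. Given a vertex set $U$ and a threshold $t$, we pack stars that each cover at least $t$ new vertices of $U$, and join them into a tree. Apart from at most $t|U|$ edges, every edge of $G[U]$ either touches a leaf of this tree or lies inside a set $U'$ of at most $3|U|/t$ vertices. We then repeat on $U'$. Since the set has shrunk by a factor of $t/3$, we can raise the threshold by the same factor without increasing the loss $t|U|$. Thus the threshold goes from $t$ to $t^2/3$, and after $\mathcal O(\log\log n)$ rounds nothing is left.

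The theorem in [6] is phrased in terms of the output of a particular local search algorithm, so we also give a short proof for that output. The two proofs share only Section 2, and either one yields the approximation result.

### 1.1 Motivation and Prior Art

Hajiaghayi et al. [4] introduced CMC, motivated in part by image segmentation. They showed that it is NP-hard even on planar graphs and gave an $\mathcal O(\log n)$ approximation. Their algorithm finds a tree with many leaves, removes the leaves, repeats, and keeps the best tree. We use the same outline. Their rounds shrink the graph by a constant factor, whereas our shrinking factor is squared in each round. Gandhi et al. [3] related CMC to trees of maximum leaf weight and obtained an $\mathcal O(\log n)$ approximation with edge weights. The conversion of a tree into a cut (Lemma 2) is due to these two papers.

The only earlier proof of the $\mathcal O(\log\log n)$ bound that we know is the one in [6]. It classifies the nontree edges by a coloring of the tree, transforms the tree twice, and applies a layered charging scheme. The edges outside the final tree need a further argument, which the proceedings version omits. None of these steps appears in our greedy proof.

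The ingredients of a single round are classical. Lu and Ravi [5] approximated the maximum leaf spanning tree by growing a leafy forest greedily and then connecting it. Paying two vertices for each merge of components is the argument of Duchet and Meyniel [2] for connected dominating sets. Our contribution is the way the rounds are sequenced and accounted for.

Section 2 reduces both problems to one inequality. Section 3 presents the greedy algorithm and Section 4 proves the inequality for it. Section 5 proves it for local search, and Section 6 concludes.

## 2 Preliminaries and Problem Definitions

Throughout, $G$ is simple and connected and has maximum degree $\Delta\ge3$. For approximation this loses nothing: components can be handled separately, and paths and cycles are trivial.

We write $d(v)$ for the degree of $v$ in $G$ and $N[v]$ for the set consisting of $v$ and its neighbors. For $X\subseteq V$, let $d(X)=\sum_{v\in X}d(v)$, let $N[X]=\bigcup_{v\in X}N[v]$, and let $e(X)$ be the number of edges of $G[X]$. A subtree $T$ has leaf set $L(T)$ and internal vertex set $I(T)$, and $\mathsf{LD}(T)=d(L(T))$. A *connected cut* is the set of edges leaving a set $S$ for which $G[S]$ is connected. Logarithms are binary unless indicated, and $x^+=\max\{x,0\}$.

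We compare our solutions with the *excess*
$$\mu=\sum_{v\in V}(d(v)-2)^+\ \ge 1 .$$

▶ **Lemma 1.** *The optimum of CMC is at most $\mu+2$, and the optimum of MLD is at most $2\mu+4$. If $G$ has no path of three vertices of degree 2, then $m\le9\mu$.*

**Proof.** If $G[S]$ is connected, at most $d(S)-2(|S|-1)\le\mu+2$ edges leave $S$. A subtree $T$ has at most $2+\sum_{v\in I(T)}(d(v)-2)$ leaves, so
$$\mathsf{LD}(T)=2|L(T)|+\sum_{v\in L(T)}(d(v)-2)\le2\mu+4 .$$

For the last claim, leave each vertex of degree at least 3 along each of its edges, and keep walking until a vertex of degree other than 2 is reached. These walks cover $E$ because $G$ is connected. Each has at most three edges. There are at most $3\mu$ of them, since $d\le3(d-2)$ for $d\ge3$. ◀

▶ **Lemma 2** ([3, 4]). *From a subtree $T$ one can compute in linear time a connected cut of size at least $\mathsf{LD}(T)/4$.*

**Proof.** If $T$ is a single edge, let $S$ consist of its endpoint of larger degree. Otherwise put $I(T)$ inside $S$ and $V\setminus V(T)$ outside. Place the leaves one at a time, each on a side that cuts at least half of its edges to the vertices already placed. This cuts at least half of the edges touching $L(T)$, and there are at least $\mathsf{LD}(T)/2$ such edges. The graph $G[S]$ is connected because $G[I(T)]$ is connected and every leaf has a neighbor in $I(T)$. ◀

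Hence a subtree $T$ with $\mu\le\alpha\cdot\mathsf{LD}(T)$ gives an $\mathcal O(\alpha)$ approximation for both problems. It also gives $m\le9\alpha\cdot\mathsf{LD}(T)$ when $G$ has no path of three vertices of degree 2.

## 3 The Star Packing Algorithm for MLD

### 3.1 A single round

A round receives a set $U\subseteq V$ and a threshold $t\ge4$. The stars are packed inside $U$, but the paths that join them may use all of $G$.

**Algorithm 1** Pack$(U,t)$.

1. Let $F$ be the empty forest.
2. For each $v\in U$ in turn, let $Z=(N[v]\cap U)\setminus V(F)$. If $|Z|\ge t$, call $v$ a *center*, and add to $F$ the vertices of $Z$ and the edges $vz$ for $z\in Z\setminus\{v\}$.
3. Let $M=V(F)$.
4. While $F$ has several components, add to it a shortest path among the paths of $G$ that join two of its components.
5. Return $T=F$ and $U'=M\setminus L(T)$.

If there is no center, then $M$, $U'$ and $T$ are empty, and $\mathsf{LD}(T)=0$.

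▶ **Lemma 3.** *If $T$ is nonempty, it is a subtree of $G$. Moreover:*

- **(a)** *$|U'|\le3|M|/t$;*
- **(b)** *for every $v\in U$, fewer than $t$ vertices of $N[v]$ lie in $U\setminus M$;*
- **(c)** *$e(U)\le e(U')+\mathsf{LD}(T)+t|U|$.*

**Proof.** In Step 2 every added edge attaches a new vertex to a center. So after this step $F$ is a forest, each of its components contains a center, and every vertex of $F$ that is not a center is a leaf. Each center adds at least $t$ vertices, so the number $k$ of centers is at most $|M|/t$.

By minimality, a path chosen in Step 4 has no inner vertex in $F$. It therefore merges two components, creates no cycle, and destroys at most two leaves. Fewer than $k$ paths are added, so at most $k+2k$ vertices of $M$ are not leaves of $T$. This proves (a).

If $v$ is a center, then $N[v]\cap U\subseteq M$. Otherwise fewer than $t$ vertices of $N[v]\cap U$ were outside $F$ when $v$ was examined. This proves (b).

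An edge of $G[U]$ that is not inside $U'$ has an endpoint in $L(T)$ or in $U\setminus M$. There are at most $\mathsf{LD}(T)$ edges of the first kind and, by (b), at most $t|U|$ of the second. This proves (c). ◀

A round can be implemented in $\mathcal O(m)$ time. Only Step 4 needs comment. The proof above remains valid if the paths are taken in a fixed spanning tree of $G$ that contains $F$. The outcome is then the smallest subtree of that tree containing $M$, which we find by repeatedly deleting leaves outside $M$.

### 3.2 Sequencing the rounds

**Algorithm 2** Repeated star packing.

1. Let $U_0=V$ and $t_0=4$.
2. For $i=0,1,\dots$, as long as $U_i\ne\emptyset$, let $(T_i,U_{i+1})=\text{Pack}(U_i,t_i)$ and $t_{i+1}=t_i^2/3$.
3. Return a tree $T_i$ of largest leaf degree.

Let $R$ be the index of the last round. By induction, $t_i=3(4/3)^{2^i}$. Since $(4/3)^4>2$, we have $t_i>\Delta+1$ once $i\ge\log\log\Delta+2$. A round with such a threshold has no center and returns the empty set. Hence
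$$R\le\log\log\Delta+3 .$$

## 4 The Approximation Ratio of the Algorithm

Let $\beta$ be the leaf degree of the returned tree, and let $M_i$ be the set $M$ of round $i$. By Lemma 3(a) with $t_0=4$, at least a quarter of the vertices of $M_0$ are leaves of $T_0$. Thus
$$|M_0|\le4\beta. \tag{1}$$

### 4.1 Bounding the number of edges inside $U_1$

▶ **Lemma 4.** $e(U_1)\le17R\beta$.

**Proof.** Lemma 3(a) gives
$$t_{i+1}|U_{i+1}|\le\frac{t_i^2}{3}\cdot\frac{3|M_i|}{t_i}=t_i|M_i|\le t_i|U_i| .$$
Together with (1), this shows that $t_i|U_i|\le t_0|M_0|\le16\beta$ for all $i\ge1$. By Lemma 3(c), $e(U_i)-e(U_{i+1})\le17\beta$ for $1\le i\le R$. Sum these inequalities and use $U_{R+1}=\emptyset$. ◀

### 4.2 Bounding the excess

▶ **Lemma 5.** $\mu\le2e(U_1)+98\beta$.

**Proof.** Let $K=N[M_0]$. By Lemma 3(b) for round 0, every set $N[v]$ has at most three vertices outside $M_0$. Consequently $K$ contains every vertex of degree at least 3, and $|K|\le4|M_0|\le16\beta$.

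An edge that touches $K$ either lies inside $M_0$ or joins a vertex of $K$ to a vertex outside $M_0$. There are at most $e(U_1)+\beta$ edges of the first kind, because $M_0\setminus U_1\subseteq L(T_0)$. There are at most $3|K|\le48\beta$ of the second kind. Hence $\mu\le d(K)\le2(e(U_1)+49\beta)$. ◀

Lemmas 4 and 5 give $\mu\le(98+34R)\beta$. With Lemmas 1 and 2 we obtain the main theorem.

▶ **Theorem 6.** *Let $G$ be a connected simple graph of maximum degree $\Delta\ge3$. In $\mathcal O(m\log\log\Delta)$ time, Algorithm 2 finds a subtree $T$ with*
$$\mu\le(200+34\log\log\Delta)\,\mathsf{LD}(T).$$
*Hence MLD and CMC have deterministic approximation algorithms with ratio $\mathcal O(\log\log\Delta)$, and in particular $\mathcal O(\log\log n)$. If $G$ has no path of three vertices of degree 2, then also $m=\mathcal O(\mathsf{LD}(T)\log\log\Delta)$.*

## 5 The Approximation Ratio of Local Search

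This section is not needed for Theorem 6. It proves the $\mathcal O(\log\log n)$ bound for the tree $T^*$ computed in [6]. From that paper we take the algorithm, the idea of counting edges between siblings of an auxiliary tree, and the use of the factor 2 to pay for deletions. We treat deleted and surviving vertices together, and we count the sibling edges by orienting them.

The algorithm maintains a rooted subtree $T$, initially a spanning tree. Here a leaf is a vertex without children, and $T_v$ is the subtree rooted at $v$. The initial leaves are marked. While an unmarked vertex remains, the algorithm picks one, $v$, whose children are all marked. It *tests* $v$ by the following two steps and then marks it.

- **Swap.** Look for a child $x$ of $v$ and an edge $x'y$ of $G$, where $x'$ is $x$ or an internal vertex of $T_x$, and $y$ is an internal vertex outside $T_v$. Replace the tree edge $vx$ by $x'y$. Repeat as long as this is possible.
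- **Prune.** If $v$ still has children and $d(v)>2\,\mathsf{LD}(T_v)$, delete all its proper descendants.

The conditions on $x'$ and $y$ are those of the definition of independent children and of Lemma 2 in [6]; the pseudocode there leaves them implicit. If only the root remains at the end, adding one edge makes it a leaf in the usual sense.

Each swap takes a child away from $v$, so the running time is polynomial. A leaf stays a leaf until it is deleted. By induction, all descendants of a marked vertex are marked, so a test moves and deletes only marked vertices.

Let $\Lambda$ be the set of vertices that are leaves at some time. Put $\lambda=d(\Lambda)$ and $W=V\setminus\Lambda$. Pruning at $v$ deletes leaves of total degree less than $d(v)/2$, and then $v\in\Lambda$. So all the deleted leaves together have degree at most $\lambda/2$, and
$$\lambda\le2\,\mathsf{LD}(T^*). \tag{2}$$

For a tested vertex $v$, let $A_v$ be the vertex set of $T_v$ at the end of the Swap step of its test. Let $w(v)=d(A_v\cap\Lambda)$. Every $v\in W$ is tested, and no pruning occurs at it, so
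$$1\le d(v)\le2w(v)\qquad(v\in W). \tag{3}$$

▶ **Lemma 7.**

- **(a)** *If $u,v\in W$ and $u$ is tested before $v$, then $A_u\subseteq A_v\setminus\{v\}$ or $A_u\cap A_v=\emptyset$.*
- **(b)** *If $z$ is tested and $x\in W\cap A_z\setminus\{z\}$, then every neighbor $y\in W$ of $x$ lies in $A_z$.*

**Proof.** (a) After the test of $u$, the set $A_u$ spans a subtree of $T$ consisting of marked vertices. Consider a later test, of a vertex $z$, that begins with this subtree intact. We have $z\notin A_u$, and the swaps remove only edges at $z$. So the subtree survives the swaps. Being connected and avoiding $z$, it lies inside $A_z\setminus\{z\}$ or is disjoint from $A_z$. In particular, pruning deletes all of it or none of it. Once deleted, it is disjoint from all later sets.

(b) Take the earliest test $z$ for which this fails, with $y\notin A_z$. If $y$ is still in $T$, then $x$ and $y$ are internal and the edge $xy$ allows another swap, a contradiction. So $y$ was deleted in an earlier test $z'$, and $y\in A_{z'}\setminus\{z'\}$. By the choice of $z$ we have $x\in A_{z'}$. Then $x$ was deleted or became a leaf in that test, contradicting $x\in W\cap A_z$. ◀

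Add a new node $\rho$ with $A_\rho=V\cup\{\rho\}$ and $w(\rho)=\lambda$. By Lemma 7(a), inclusion among the sets $A_v$ defines a tree $H$ on $W\cup\{\rho\}$ with root $\rho$. In this tree siblings have disjoint sets, and a node $u$ is a descendant of $v$ (possibly $v$ itself) exactly when $u\in A_v$. Let $p(v)$ be the parent of $v$ in $H$.

Consider an edge $uv$ of $G[W]$. By Lemma 7(b), $v$ is a descendant of $p(u)$ and $u$ is a descendant of $p(v)$. If $v\ne p(u)$ and $u\ne p(v)$, then $p(u)$ and $p(v)$ are descendants of each other, so they are equal. Thus every edge of $G[W]$ joins a parent to a child or joins two siblings. Let $s$ be the number of edges between siblings. The next lemma plays the role of Theorem 11 in [6].

▶ **Lemma 8.** $s=\mathcal O(\lambda\log\log n)$.

**Proof.** Orient each sibling edge toward its endpoint of larger weight $w$, breaking ties arbitrarily. (Ordering by degree is used in the same way in [1].) Let $o(v)$ be the outdegree of $v\in W$, and write $a=w(v)$ and $b=w(p(v))$. Since $G$ is simple, the out-neighbors of $v$ are distinct siblings, each of weight at least $a$. So $o(v)\,a\le b-a$, and with (3),
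$$\frac{o(v)}{w(v)}\le\min\Big\{2,\ \frac{b-a}{a^2}\Big\}.$$
By the definition of $w$,
$$s=\sum_{v\in W}o(v)=\sum_{\ell\in\Lambda}d(\ell)\sum_{v\in W:\ \ell\in A_v}\frac{o(v)}{w(v)} .$$

Fix $\ell$. The nodes in the inner sum form a path toward $\rho$, along which the weights are nondecreasing integers between $1$ and $n^2$. At most $1+\log_{3/2}\log n^2$ steps of this path have $b>a^{3/2}$, and each contributes at most 2. Any other step contributes at most
$$\frac{b-a}{b^{4/3}}\le\sum_{j=a+1}^{b}j^{-4/3}.$$
These ranges of $j$ are disjoint, so such steps contribute at most $\sum_{j\ge2}j^{-4/3}\le3$ in total. The inner sum is therefore $\mathcal O(\log\log n)$. ◀

▶ **Theorem 9.** *For a connected simple graph of maximum degree at least 3, the local search tree satisfies $\mu=\mathcal O(\mathsf{LD}(T^*)\log\log n)$. It thus gives an $\mathcal O(\log\log n)$ approximation for MLD and CMC. If $G$ has no path of three vertices of degree 2, then $m=\mathcal O(\mathsf{LD}(T^*)\log\log n)$.*

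**Proof.** The vertices of $\Lambda$ contribute at most $\lambda$ to $\mu$. A vertex $v\in W$ with $c(v)$ children in $H$ contributes at most $(c(v)-1)^+$ plus the number of its edges to siblings and to $\Lambda$.

The sum of the terms $(c(v)-1)^+$ is at most the number of childless nodes of $H$. This number is at most $\lambda$, since those nodes have disjoint sets of weight at least 1. Hence $\mu\le3\lambda+2s$. Now apply Lemma 8, inequality (2), and Lemmas 1 and 2. ◀

## 6 Conclusions and Future Research

The $\mathcal O(\log\log n)$ approximation for MLD and CMC on unweighted simple graphs follows from one greedy step and the invariant that $t|U|$ never increases. We have not tried to optimize the constants.

The questions raised in [6] about a ratio of $o(\log\log n)$ and about edge weights are not settled here. Our argument uses unit weights and simplicity in Lemmas 3(c) and 5, where a bound on the number of neighbors becomes a bound on the number of edges. An extension to weighted graphs would need a substitute for this step.
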